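# The Price of Tolerating Contamination: Worst-Case False Discovery Rates of Conformal Data Contamination Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A data buyer who screens many sellers against one trusted sample needs false discovery rate (FDR) control under the dependence that this sample creates. Vejling, Pandey, Biscio and Popovski proposed four conformal tests of whether a seller's contamination exceeds a threshold. They showed that their Storey-type test is compatible with the Benjamini–Hochberg (BH) procedure, and they expected the same for a broad class containing the other three. We show that the guarantee extends to none of the three, even up to a constant factor. For the Quantile test and every positive threshold, the worst-case FDR of BH at level $\alpha$ has exact order $\alpha\sqrt{\log(e/\alpha)}$. Our lower bound is explicit, exceeds $\alpha$ at every level, and exceeds $0.2$ at $\alpha=0.1$. The matching upper bound holds in finite samples, uniformly in the number of sellers. For tests that sum a nondecreasing function of the conformal p-values we prove a dichotomy: either the test is of Storey type, or its worst-case FDR is at least of order $\alpha\sqrt{\log(1/\alpha)}$.

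## 1 Introduction

A learner with little data may buy more from outside agents, but wants to avoid agents whose data come largely from another distribution. Vejling et al. (2025) propose to inspect a batch from each agent, rank it against a trusted calibration sample, and test whether the fraction of outliers is tolerable. All tests share the calibration sample, so the rate of wrong exclusions depends on how their p-values move together.

**Data contamination model:** The buyer samples from $P_0$. Agent $k\in[K]$ samples from $(1-\pi_k)P_0+\pi_kP_k$, where $P_k$ contains no component of $P_0$. The null hypotheses are $H_0^k:\pi_k\le\pi_{\rm th}$, for a tolerance $\pi_{\rm th}$ chosen by the buyer.

**The question:** Vejling et al. combine the conformal p-values of a batch through a Storey, Quantile, Fisher or Sum statistic. Their Theorem 4.5 states that the Storey p-values are positive regression dependent on a subset (PRDS), so that BH controls the FDR. Their Remark 4.6 conjectures the same for a broad class of statistics, including the other three. The conjecture agrees with their experiments. For the Quantile statistic with $\pi_{\rm th}=0$, it is a theorem of Lee et al. (2025). We ask how much of the guarantee survives when $\pi_{\rm th}>0$.

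**Main contributions:** The following hold for every $\pi_{\rm th}\in(0,1)$.

- BH with the Quantile p-values can have FDR arbitrarily close to, or above, $\mathbb E\min\{1,\alpha e^{Z^2/2}\}$, where $Z$ is standard normal. This quantity exceeds $\alpha$ and is asymptotic to $(2/\sqrt\pi)\,\alpha\sqrt{\log(1/\alpha)}$.
- Its FDR never exceeds $C\alpha\sqrt{\log(e/\alpha)}$, for an absolute constant $C$. The general-purpose bound $\alpha\sum_{k\le K}1/k$ of Benjamini and Yekutieli (2001) grows with $K$, whereas ours does not.
- Among the statistics $\sum_iG(\hat p_i)$ with $G$ nondecreasing, only those of Storey type keep the FDR within a constant multiple of $\alpha$. The failure occurs with exact calibration. It also occurs with the asymptotic Fisher and Sum p-values of Vejling et al.

**Other related works:** Bates et al. (2023) proved that individual conformal p-values are PRDS. Lim (2026) showed that weighting them can break FDR control. Li and Zhang (2027) found the worst case of BH over all conditionally independent p-values with identically distributed uniform nulls. That worst case grows with $K$, and it does not determine the behaviour of a particular test. Su (2018) proved the bound $\alpha\log(e/\alpha)$ under positive regression dependence among the nulls, a condition that we do not use.

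The closest work in technique concerns Gaussian tests. Following a counterexample of Dobriban (2026), Lei (2026) proved that the worst-case FDR in one-factor Gaussian models has order $\alpha\sqrt{\log(1/\alpha)}$. We borrow from these papers the device of steering the BH threshold with small groups of non-nulls. Lei's one-sided example needs non-nulls that are negatively correlated with the nulls. That option is unavailable here, because every p-value is a nonincreasing function of every calibration score. Our upper bound adapts the reverse-time viewpoint of Storey et al. (2004) to a process that is not a martingale.

## 2 Preliminaries

***Notations:*** We abbreviate $q=\pi_{\rm th}$ and reserve the bare symbol $\pi$ for $3.14\ldots$. The variable $Z$ is standard normal with CDF $\Phi$. The positive constants $c,C$ may change from line to line.

### 2.1 Multiple testing

Given p-values $\hat u_1,\dots,\hat u_K$ and $\alpha\in(0,1)$, let $R$ be the largest integer such that at least $R$ p-values are at most $\alpha R/K$. BH rejects these $R$ hypotheses. The false discovery proportion (FDP) is the fraction of rejections that are true nulls, and the FDR is its mean. With $K_0$ true nulls, write $\alpha_0=\alpha K_0/K$.

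The p-values are PRDS if $\mathbb P(\hat u\in D\mid\hat u_k=t)$ is nonincreasing in $t$ for every null $k$ and every decreasing set $D$. The same then holds for $\mathbb P(\hat u\in D\mid\hat u_k\le t)$. Valid PRDS p-values give ${\rm FDR}\le\alpha_0$ (Benjamini and Yekutieli, 2001).

### 2.2 Conformal data contamination tests

We take the score function to be fixed, for example fitted on separate data, with a continuous law under $P_0$. After a monotone transformation, the $n$ calibration scores are iid uniform on $[0,1]$. Let $U=(U_1<\dots<U_n)$ be their order statistics, and let $N(x)=\#\{j:U_j\le x\}$. A score $x$ has conformal p-value $\hat p(x)=(1+N(x))/(n+1)$. Thus, for $j\in[n]$,
$$\hat p(x)\le j/(n+1)\iff x<U_j.$$

Agent $k$ supplies $m_k$ iid scores with law $(1-\pi_k){\rm Unif}+\pi_kQ_k$, independently of everything else. A *least favourable null* has $\pi_k=q$ and $Q_k=\delta_0$, so that its outliers are perfectly separated from the inliers.

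In our examples each $Q_k$ has finite support and hence contains no component of the inlier law. Its atoms can be spread over short intervals at an arbitrarily small cost in FDR, so ties play no role.

Let $T$ be a nondecreasing function of the conformal p-values $\hat p_1,\dots,\hat p_m$ of a batch. Its *exact p-value* is the CDF of $T$ under the least favourable null, evaluated at the observed value. A monotone coupling shows that it is valid for $H_0^k$.

**Quantile test.** Choose $i_0\in\{0,\dots,m-1\}$, put $r=m-i_0$, and let $T=(n+1)\hat p_{(r)}$. Define
$$H(v)=\mathbb P\big({\rm Bin}(m,q+(1-q)v)\ge r\big),\qquad t_j=\mathbb EH(U_j),\qquad t_{n+1}=1.$$
The Quantile p-value of Vejling et al. is the exact p-value $t_T$. Every null agent satisfies
$$\mathbb P(T\le j\mid U)\le H(U_j),\qquad j\in[n],\tag{1}$$
with equality for the least favourable null.

**Additive tests.** Let $T=\sum_{i=1}^mG(\hat p_i)$. The Storey, Sum and Fisher statistics use $G(x)=\mathbf 1[x>\lambda]$, $G(x)=x$ and $G(x)=2\log((n+1)x)$, respectively. For the last two, Vejling et al. (Appendix A) use the *asymptotic p-value*
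$$q^m+\sum_{k=1}^m\binom mk(1-q)^kq^{m-k}\,F_k\Big(k\bar G+\frac{T-k\bar G}{\sqrt{1+k/n}}\Big).\tag{2}$$
Here $\bar G=\int_0^1G$, and $F_k$ is the CDF of the sum of $G$ over $k$ iid uniforms.

**Worst-case FDR.** For a given test and threshold $q$, let $\mathcal F(\alpha)$ be the supremum of the FDR of BH at level $\alpha$ over $n$, $K$ and all $(m_k,\pi_k,Q_k)$. We require the null agents to have a common batch size $m$. For the Quantile test the supremum also runs over $i_0$, which is common to the null agents.

## 3 Why a tolerance reverses the dependence

When $q=0$, a very small null p-value suggests that the calibration scores are unusually high. When $q>0$ there is a competing explanation: the batch happened to contain many outliers. That explanation says nothing about the calibration sample, and it dominates in the far tail. A smaller p-value can therefore be *weaker* evidence of high calibration scores.

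For example, take the Quantile test with $n=2$ and $m=1$. Under the least favourable null,
$$\frac{\mathbb P(\hat u\le t_2\mid U_2=v)}{\mathbb P(\hat u\le t_1\mid U_2=v)}=\frac{q+(1-q)v}{q+(1-q)v/2}.$$
This ratio is constant if $q=0$ and strictly increasing if $q>0$. In the second case, relaxing $\hat u\le t_1$ to $\hat u\le t_2$ makes $U_2$ stochastically larger. Another agent then becomes more likely to have a p-value at most $t_2$, contrary to PRDS.

Our constructions accumulate this effect over many thresholds. The Storey test escapes because it depends on the calibration sample through one fixed order statistic.

**Limitations:** The FDR lower bounds use a number of agents that is exponential in $m$. They rule out distribution-free guarantees, but do not predict large inflation with few agents. The upper bound concerns a fixed score function, and we have not optimized its constant. For additive tests we prove no matching upper bound.

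## 4 Main results

We first determine the worst case of the Quantile test.

**Theorem 4.1.** *For the Quantile test with any $\pi_{\rm th}\in(0,1)$ and $\alpha\in(0,1)$,*
$$\mathcal F(\alpha)\ge\mathbb E\min\{1,\alpha e^{Z^2/2}\}=\frac{2}{\sqrt\pi}\,\alpha\sqrt{\log(1/\alpha)}+2\Phi\big(-\sqrt{2\log(1/\alpha)}\big)>\alpha.\tag{3}$$
*This remains true if all agents have the same batch size $m$ and $i_0=\lfloor\iota m\rfloor$, for any prescribed $\iota\in[0,1-\pi_{\rm th})$.*

*Proof.* See Appendix A. ∎

**Remark 4.2.** With $m$ proportional to $n$, the ratio $H(U_j)/t_j$ behaves like an exponential martingale in $j$. We place the non-nulls so that BH stops at a last passage time of the calibration process. In a diffusion limit, this time has the law of $Z^2$.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. For all $n$, $K$ and $\pi_{\rm th}\in[0,1)$, if the $K_0\ge1$ null agents share $(m,i_0)$, then BH with the Quantile p-values satisfies*
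$${\rm FDR}\le C\alpha_0\sqrt{\log(e/\alpha_0)}.$$
*Consequently $\mathcal F(\alpha)$ has order $\alpha\sqrt{\log(e/\alpha)}$, uniformly over $\pi_{\rm th}\in(0,1)$.*

*Proof.* See Appendix B. ∎

**Remark 4.4.** The proof bounds the excess FDR by a sum of one-dimensional covariances, one for each calibration rank. When $\pi_{\rm th}=0$ every term is nonpositive, which recovers the FDR bound of Lee et al. (2025). When $\pi_{\rm th}>0$, a log-convexity property of the binomial tail controls the sum.

We next classify the additive tests.

**Theorem 4.5.** *Let $\pi_{\rm th}\in(0,1)$, and let $G:(0,1]\to[0,\infty)$ be nondecreasing and left-continuous. Use the exact p-values of $\sum_iG(\hat p_i)$.*

*(a) If $G$ takes at most two values, the p-values are PRDS and ${\rm FDR}\le\alpha_0$.*

*(b) Otherwise there is $c=c(G,\pi_{\rm th})>0$ such that $\mathcal F(\alpha)\ge c\,\alpha\sqrt{\log(1/\alpha)}$ for all sufficiently small $\alpha$. Moreover, PRDS fails in an example with two agents and equal batch sizes.*

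*Both conclusions of (b) also hold for the exact Fisher p-values, and for the asymptotic Fisher and Sum p-values (2).*

*Proof.* See Appendix C. ∎

**Remark 4.6.** Part (a) is the theorem of Vejling et al., and we include a short proof. Part (b) shows that it cannot be extended to any other function $G$. The FDR example in (b) gives the non-null agents larger batches than the null agents, as their model allows.

**Selecting the test:** With a positive tolerance, the Storey test is the only one of the four for which unadjusted BH has a distribution-free guarantee. For the Quantile test, dividing the level by a factor of order $\sqrt{\log(e/\alpha)}$ is necessary and sufficient for a guarantee that holds for all $K$.

## 5 Numerical evaluation

The table evaluates (3) next to the lower bound of Lei (2026) for one-sided Gaussian tests. Lei's bound equals $\mathbb E\min\{1,\alpha e^{\max(Z,0)^2/2}\}$, so the excess over $\alpha$ in (3) is exactly twice as large.

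| Nominal level $\alpha$ | 0.01 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|
| Quantile test, $\pi_{\rm th}>0$ | 0.027 | 0.112 | 0.203 | 0.359 |
| One-sided Gaussian tests | 0.018 | 0.081 | 0.152 | 0.280 |

## 6 Conclusion

Any positive tolerance for contamination changes the dependence among conformal two-sample tests. It inflates the worst-case FDR of the Quantile test by a factor of exact order $\sqrt{\log(1/\alpha)}$. It inflates that of every additive test other than Storey's by at least this order. The sharp constant for the Quantile test and matching upper bounds for the Fisher and Sum tests remain open.

## Appendix A. The Quantile test: lower bound

Write $\eta=H'/H$ and $\kappa(v)=v\eta(v)$. The following lemma is used for both bounds.

**Lemma A1.** *If $q=0$, then $\kappa$ is nonincreasing. If $q>0$, then $\eta$ is nonincreasing, and there is $v_0\in(0,q]$ such that $\kappa(v)e^{v_0/v}$ is nonincreasing and $\eta(v_0)\ge\eta(0)/(2e)$.*

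*Proof.* Put $y=q+(1-q)v$. Then $H(v)=F(y)$, where $F'(y)\propto y^{r-1}(1-y)^{m-r}$. Hence $\eta=(1-q)/(y\psi)$, with
$$\psi(v)=\frac{F(y)}{yF'(y)}=\int_0^1u^{r-1}\Big(\frac{1-uy}{1-y}\Big)^{m-r}du.$$
The integrand is nondecreasing and log-convex in $y$, because $u/(1-uy)\le1/(1-y)$. Integration preserves both properties. Thus $\omega=(\log\psi)'$ is nonnegative, nondecreasing and continuous on $[0,1)$. It follows that $\eta$ is nonincreasing, and that $\kappa=1/\psi$ is nonincreasing when $q=0$.

For $q>0$, let $v_0=\sup\{v\le q:v\omega(v)\le1\}$. We have
$$(\log\kappa)'(v)=\frac q{vy}-\omega(v),\qquad\frac qy\le\min\{1,q/v\}.$$
This derivative is at most $1/v$ for $v\le v_0$. For $v>v_0$ it is at most $0$ if $v_0<q$, and at most $q/v^2$ if $v_0=q$. In every case it is at most $v_0/v^2$, as required. Finally, on $[0,v_0]$ we have $y\le2q$ and $\log(\psi(v)/\psi(0))\le v_0\omega(v_0)\le1$. ∎

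*Proof of Theorem 4.1.* We fix a small $\theta\in(0,1)$, let $K\to\infty$, then $n\to\infty$, and finally $\theta\to0$.

**Step 1: the null tail.** Put $\varrho=1-\iota>q$ and $m=\lfloor n\theta q/(\varrho-q)\rfloor$. Then $r/m\to\varrho$ and $h:=H(0)\to0$.

Let $B$ have the ${\rm Bin}(m,q)$ law conditioned on $B\ge r$. Above $r$, the ratios of consecutive binomial probabilities are bounded by a constant less than one, so $B/m\to\varrho$ in probability. Also
$$H(v)/h=\mathbb E\big[(1+(1-q)v/q)^B(1-v)^{m-B}\big].$$
Therefore $H(x/n)/h\to e^{\theta x}$ uniformly on compact sets, and $\theta_n:=\eta(0)/n\to\theta$.

Realize $U_j=\Gamma_j/\Gamma_{n+1}$, where $\Gamma_j$ are partial sums of iid standard exponentials. Then $nU_j\to\Gamma_j$ almost surely, and each positive integer moment of $nU_j$ is at most that of $\Gamma_j$. Lemma A1 gives $H(v)\le he^{n\theta_nv}$. Hence, for fixed $j$,
$$\limsup_n t_j/h\le(1-\theta)^{-j}.\tag{A.1}$$

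**Step 2: the agents.** Let $\beta=-(1-\theta)\log(1-\theta)$, so that $\theta-\beta\sim\theta^2/2$ as $\theta\to0$. For small $\theta$ we may define $x_0>0$ by $\alpha e^{(\theta-\beta)x_0}=\beta/\theta$. Set
$$b(x)=\alpha^{-1}e^{\beta(x\wedge x_0)}-e^{\theta(x\wedge x_0)}.$$
Differentiation shows that $b$ is positive and nondecreasing, and that
$$e^{\theta x}+b(x)\ge\alpha^{-1}e^{\beta x}\quad(x\ge0),\quad\text{with equality on }[0,x_0].\tag{A.2}$$

Let a limiting fraction $p_0=1-hb(x_0)$ of the agents be least favourable nulls. Give the others $\pi_k=1$ and $Q_k=\delta_{w_k}$. Choose the points $w_k$ so that $K^{-1}\#\{k:w_k<v\}\to hb(nv)$ for every $v>0$.

**Step 3: the FDP.** Condition on $U$ and let $K\to\infty$. The fraction of p-values at most $t_j$ tends to $S(U_j)$, and the share of nulls among them tends to $f_n(U_j)$, where
$$S(v)=p_0H(v)+hb(nv),\qquad f_n(v)=p_0H(v)/S(v).$$
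Suppose that $\alpha S(U_j)>t_j$. For large $K$, BH then rejects exactly the p-values at most $t_{j'}$, for some $j'$ with $j\le j'\le n$. Thus
$$\liminf_K{\rm FDP}\ge\inf_{v\ge U_j}f_n(v).$$
The function $f_n$ increases on $[x_0/n,1]$, and $f_n(x/n)\to\alpha e^{(\theta-\beta)x}$ uniformly on $[0,x_0]$.

Let $J$ be the last $j$ with $\Gamma_j>j/(1-\theta)$, and set $J=0$ if there is none. It is finite by the law of large numbers. If $J\ge1$, then $e^{\beta\Gamma_J}>(1-\theta)^{-J}$. By (A.1) and (A.2), $\alpha S(U_J)>t_J$ for all large $n$. Since $\Gamma_J\ge J$, two applications of Fatou's lemma give
$$\mathcal F(\alpha)\ge\mathbb E\big[\min\{\beta/\theta,\ \alpha e^{(\theta-\beta)J}\};\ J\ge1\big].\tag{A.3}$$

**Step 4: the diffusion limit.** Take $j=\lfloor s/\theta^2\rfloor$ and let $\theta\to0$. By Donsker's theorem, the process $\theta(\Gamma_j-j/(1-\theta))$ converges on compact time intervals to $W_s-s$, where $W$ is Brownian motion. For $s>0$ this gives
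$$\liminf_{\theta\to0}\mathbb P(\theta^2J>s)\ge\mathbb P(W_u>u\text{ for some }u>s)=\mathbb P(Z^2>s).$$
The equality follows from time inversion and the reflection principle. Since $\beta/\theta\to1$ and $\theta-\beta\sim\theta^2/2$, (A.3) yields the inequality in (3). Direct integration gives the closed form. ∎

## Appendix B. The Quantile test: upper bound

All constants in this appendix are absolute. We use two classical facts.

- **(L1)** If $f$ is log-concave and integrable on $(0,\infty)$, then $p\mapsto\Gamma(p)^{-1}\int_0^\infty v^{p-1}f(v)\,dv$ is log-concave on $(0,\infty)$ (Karlin et al., 1961; Borell, 1973). Thus, if $V$ has density proportional to $v^{j-1}f(v)$, then ${\rm sd}(V)\le\mathbb EV/\sqrt j$. For $j\ge3$ we also have ${\rm sd}(1/V)\le\mathbb E[1/V]/\sqrt{j-2}$.
- **(L2)** If $V$ has a log-concave density, then $\mathbb P(|V-\mathbb EV|\ge t\,{\rm sd}(V))\le Ce^{-ct}$ for $t\ge0$ (see Lovász and Vempala, 2007).

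Put $M_j=H(U_j)/t_j$ for $j\in[n]$, and $M_0=0$.

**Lemma B1.** *Let $A\ge1$. Let $J\in\{0,\dots,n\}$ be a coordinatewise nondecreasing function of $U$ such that $M_i\le A$ for all $i>J$. Then*
$$\mathbb E[M_J\wedge A]\le C\sqrt{\log(eA)}.$$

*Proof.* **Step 1: a sum of covariances.** The event $\Omega_j=\{J\le j\}$ is decreasing in $U$, and $M_{j+1}\le A$ on it. Summation by parts and $\mathbb EM_n=1$ give
$$\mathbb E[M_J\wedge A]\le1+\sum_{j=1}^{n-1}d_j,\qquad d_j=\mathbb E\big[(M_j\wedge A)-M_{j+1};\ \Omega_j\big].\tag{B.1}$$

Fix $j$, and let $\zeta(v)=\mathbb P(\Omega_j\mid U_j=v)$. Given $U_j=v$, there are $j-1$ uniform points below $v$, one point at $v$, and $n-j$ uniform points above $v$. A monotone coupling shows that $\zeta$ is nonincreasing. Moving the point at $v$ to a uniform position below $v$ shows that $\mathbb P(\Omega_j\mid N(v)=j)\ge\zeta(v)$.

Let $\beta_j$ be the density of $U_j$, so that $\mathbb P(N(v)=j)=v\beta_j(v)/j$. Let $V$ have density $H\beta_j/t_j$. Then
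$$\mathbb E[H(U_{j+1})-H(U_j);\Omega_j]=\int_0^1H'(v)\,\mathbb P(N(v)=j,\ \Omega_j)\,dv\ge\frac{t_j}j\,\mathbb E[\kappa(V)\zeta(V)].$$
Equality holds when $\Omega_j$ is replaced by the whole space. Put $\gamma=\mathbb E\kappa(V)$ and $\rho=\gamma/(j+\gamma)$. We obtain $t_j/t_{j+1}=1-\rho$ and
$$d_j\le\mathbb E\zeta(V)-\frac{\mathbb E[(j+\kappa(V))\zeta(V)]}{j+\gamma}=\rho\,\mathbb E\big[(1-\kappa(V)/\gamma)\,\zeta(V)\big].$$

Suppose that $\phi>0$ and that $\kappa/\phi$ is nonincreasing. Apply Chebyshev's association inequality under the law of $V$ weighted by $\phi$. For every bounded nonincreasing $f$, it gives
$$\mathbb E[\kappa(V)f(V)]/\gamma\ge\mathbb E[\phi(V)f(V)]/\mathbb E\phi(V).\tag{B.2}$$
Taking $f=\zeta$ and using Cauchy–Schwarz,
$$d_j\le\rho\,\frac{{\rm sd}(\phi(V))}{\mathbb E\phi(V)}\,\sqrt{\mathbb P(\zeta(V)>0)}.\tag{B.3}$$

If $q=0$ we may take $\phi=1$. Then $d_j\le0$, and (B.1) is at most $1$, even for $A=\infty$. From now on let $q>0$. Lemma A1 permits both $\phi(v)=v$ and $\phi(v)=e^{-v_0/v}$.

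**Step 2: the effect of truncation.** Define
$$x=\frac j{n+1},\qquad\bar v=\mathbb EV,\qquad\Delta=\bar v-x,\qquad\sigma=\rho\sqrt{j(1-x)},\qquad s=\sqrt{128\log(eA)}.$$
Since $H$ increases, $V$ is stochastically larger than $U_j$, and so $\Delta\ge0$.

The density of $V$ is proportional to $v^{j-1}(1-v)^{n-j}H(v)$, and $H$ is log-concave. Applying (L1) to $V$ and to $1-V$ gives
$${\rm sd}(V)\le\min\Big\{\frac{\bar v}{\sqrt j},\frac{1-\bar v}{\sqrt{n+1-j}}\Big\}\le\bar v\sqrt{\frac{2(1-x)}j}.\tag{B.4}$$
For the last inequality, use the first entry when $x\le1/2$ and the second when $x>1/2$.

Integrating the derivative of $v^j(1-v)^{n+1-j}H(v)$ over $[0,1]$ yields
$$(n+1)\Delta=\mathbb E[\kappa(V)(1-V)].\tag{B.5}$$
Let $j\ge4$. Multiplying the two entries in (B.4) gives ${\rm Var}(V)\le\bar v(1-\bar v)/2$. By (B.2) with $\phi(v)=v$,
$$(n+1)\Delta\ge\gamma\,\mathbb E[V(1-V)]/\bar v\ge\gamma(1-\bar v)/2.$$
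Thus $\gamma\le2\gamma^*$, where $\gamma^*=(n+1)\Delta/(1-\bar v)$. Consequently
$$\rho\le\frac{2\gamma^*}{j+\gamma^*}=\frac{2\Delta}{\bar v(1-x)}.\tag{B.6}$$

Put $z=x+\Delta/2$. By (B.4) and (B.6), $\bar v-z\ge c\,\sigma\,{\rm sd}(V)$. Hence (L2) gives $\mathbb P(V\le z)\le Ce^{-c\sigma}$.

The Bernoulli relative entropy satisfies ${\rm kl}(x\|z)\ge(z-x)^2/(2z(1-x))$. The Chernoff bound, (B.6) and $n\bar v\ge j/2$ therefore give
$$\mathbb P(U_j>z)=\mathbb P({\rm Bin}(n,z)\le j-1)\le\exp\Big(-\frac{n\Delta^2}{8\bar v(1-x)}\Big)\le e^{-\sigma^2/64}.$$
It follows that
$$\epsilon:=\mathbb P(V\le z)+2A\,\mathbb P(U_j>z)\le Ce^{-c\sigma}\qquad\text{whenever }\sigma\ge s.\tag{B.7}$$

We use $\epsilon$ in two ways. First, splitting at $z$ gives $d_j\le\mathbb E[M_j\wedge A]\le\epsilon$. Second, suppose that $\rho\le1/2$. Then $\zeta(v)>0$ forces $H(v)\le At_{j+1}\le2At_j$, so $\mathbb P(\zeta(V)>0)\le\epsilon$. Therefore
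$$\sigma\sqrt{\mathbb P(\zeta(V)>0)}\le C\min\{\sigma,s^2/\sigma\}\le Cs\qquad\text{if }\rho\le1/2.\tag{B.8}$$

**Step 3: summation.** Assign each $j$ to the first of the following cases that applies. The quantities $x,\rho,\sigma$ depend on $j$.

*(i) $\min\{j,n+1-j\}\le8s^2$.* Taking $\phi(v)=v$ in (B.3) gives $d_j\le j^{-1/2}$. There are at most $16s^2$ such indices, so they contribute at most $8s$.

*(ii) $\rho>1/2$.* Here $\sigma^2\ge\min\{j,n+1-j\}/8>s^2$. By $d_j\le\epsilon$ and (B.7), these indices contribute at most $C$.

In the remaining cases, (B.3), (B.4) and (B.8) give
$$d_j\le C\min\{\sigma,s^2/\sigma\}/j.\tag{B.9}$$

*(iii) $x>1/2$.* By (B.9), these indices contribute at most $Cs$.

*(iv) $v_0/8<x\le1/2$.* Take $\phi(v)=e^{-v_0/v}$. We have $\mathbb E[1/V]\le\mathbb E[1/U_j]=n/(j-1)\le2/x$. Jensen's inequality gives $\mathbb E\phi(V)\ge e^{-16}$. By (L1),
$${\rm sd}(\phi(V))\le v_0\,{\rm sd}(1/V)\le\frac{2v_0}{x\sqrt{j-2}}.$$
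Now (B.3) and (B.8) give $d_j\le Csv_0(n+1)/j^2$. The sum over $j>v_0(n+1)/8$ is at most $Cs$.

*(v) $x\le v_0/8$.* Since $\rho\le1/2$, we have $\gamma\le j$. Hence (B.5) gives $\bar v\le2x\le v_0/4$. Then $\mathbb E[V;V>v_0]\le\mathbb EV^2/v_0\le2\bar v^2/v_0\le\bar v/2$. By Lemma A1,
$$\eta(0)x/(4e)\le\gamma=\mathbb E[V\eta(V)]\le2\eta(0)x.$$
Since $\gamma/(2j)\le\rho\le\gamma/j$, the quantity $\sigma$ is within absolute constant factors of $a\sqrt j$, where $a=\eta(0)/(n+1)$. By (B.9), these indices contribute at most
$$C\sum_{j\le s^2/a^2}\frac a{\sqrt j}+C\sum_{j>s^2/a^2}\frac{s^2}{aj^{3/2}}\le Cs.$$

Adding the five cases in (B.1) proves the lemma. ∎

*Proof of Theorem 4.3.* Let $R_k\ge1$ be the number of BH rejections after $\hat u_k$ is replaced by $0$. The usual leave-one-out identity is
$${\rm FDP}=\sum_{k\text{ null}}\mathbf 1[\hat u_k\le\alpha R_k/K]/R_k.$$
Let $J_k$ be the largest $j\le n$ with $t_j\le\alpha R_k/K$, or $0$ if there is none. By (1), the conditional mean of the $k$-th term, given $U$ and the other batches, is at most $(\alpha/K)M_{J_k}$. For fixed other batches, $J_k$ is nondecreasing in $U$, since raising calibration scores can only lower p-values.

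Set $A=1/\alpha_0$. Let $J^*$ be the largest $j$ with $M_j>A$, or $0$ if there is none. Bounding the FDP by one on $\{J^*>0\}$ gives
$${\rm FDR}\le\alpha_0\,\mathbb E[M_{J^*}\wedge A]+\frac\alpha K\sum_{k\text{ null}}\mathbb E[M_{J_k\vee J^*}\wedge A].$$
Lemma B1 applies to $J^*$. Conditionally on the other batches, it also applies to $J_k\vee J^*$. This proves the upper bound, and Theorem 4.1 supplies the matching lower bound. ∎

## Appendix C. Additive tests

*Proof of Theorem 4.5(a).* Either $T_k$ is constant, or it is an increasing function of the number of scores at least $U_j$, for one fixed $j$ common to all agents. Given $U_j=v$, these counts are independent binomials whose success probabilities are nonincreasing in $v$. The binomial family has monotone likelihood ratio. Thus conditioning on a larger count for agent $k$ makes $U_j$ stochastically smaller, which makes the vector of other counts stochastically larger. This is PRDS. ∎

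The rest of this appendix proves part (b) and its extensions. Constants may depend on $G$ and $q$.

Positive affine changes of $G$ leave the p-values unchanged, so we work with a normalized function $g$.

- For fixed $G$, including the Sum statistic, arrange that $G(0+)=0$ and $G(1)=1$. Put $g=g_\infty=G$ and $s_n=\sqrt n$.
- For the Fisher statistic, put $g(x)=1+\log x/\log(n+1)$, $g_\infty\equiv1$ and $s_n=\sqrt n\log(n+1)$.

In both cases $g_j:=g(j/(n+1))\in[0,1]$, $g_1\to0$ and $g_{n+1}=1$. Let $D_1,\dots,D_{n+1}$ be the calibration spacings. Variances and covariances of functions refer to the uniform law on $(0,1)$.

### C.1 Two standard estimates

**Lemma C1.** *Let $h_n$ take the value $h_{nj}$ on $((j-1)/(n+1),j/(n+1)]$, and suppose that $h_n\to h$ in $L^2$. Then*
$$\Xi_n(h_n):=\sqrt n\sum_j\Big(D_j-\frac1{n+1}\Big)h_{nj}\Rightarrow\Xi(h),$$
*jointly for finitely many such sequences. Here $\Xi$ is centred Gaussian with covariance ${\rm Cov}(h,h')$. Moreover, $\limsup_n\mathbb Ee^{\Xi_n(h_n)}\le e^{{\rm Var}(h)/2}$.*

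*Proof.* Write $D_j=E_j/\sum_iE_i$ with iid standard exponentials $E_j$. Put $c_j=\sqrt n(h_{nj}-\int h_n)/(n+1)$, so that $\Xi_n(h_n)=(n+1)\sum_jc_jD_j$. We have $\sum c_j=0$, $\sum c_j^2\to{\rm Var}(h)$ and $\max|c_j|\to0$. Lindeberg's theorem and the Cramér–Wold device give the convergence. Also $\Xi_n(h_n)=\mathbb E[\sum c_jE_j\mid D]$. Jensen's inequality therefore bounds the exponential moment by $\prod_j(1-c_j)^{-1}$, which tends to $e^{{\rm Var}(h)/2}$. ∎

The next lemma is a coarse, uniform version of the estimate of Bahadur and Ranga Rao (1960).

**Lemma C2.** *Let $S$ be a sum of $m$ iid copies of $X$. Let $\theta\in[\theta_-,\theta_+]\subset(0,\infty)$ and $z=\mathbb Ee^{-\theta X}<\infty$. Suppose that, under the law weighted by $e^{-\theta X}/z$, the variable $X$ has mean $\nu$, variance at least $\delta$, and third absolute moment at most $1/\delta$. Then*
$$\mathbb P(S\le r)\le Cm^{-1/2}z^me^{\theta r}\qquad\text{for all }r.$$
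*The reverse inequality holds with $c$ in place of $C$ if $|r-m\nu|\le\sqrt m$ and $m\ge m_0$. The constants $c,C,m_0$ depend only on $\theta_\pm$ and $\delta$.*

*Proof.* The probability equals $z^me^{\theta r}\,\tilde{\mathbb E}[e^{-\theta(r-S)};S\le r]$, where the tilde denotes the weighted law. By the Berry–Esseen theorem, every unit interval has weighted probability at most $C/\sqrt m$. Summing a geometric series gives the upper bound. If $|r-m\nu|\le\sqrt m$, the same theorem gives $(r-b,r]$ weighted probability at least $1/\sqrt m$, for a large constant $b$ and all large $m$. This proves the lower bound. ∎

### C.2 The reversal

Let $z(\theta)=q+(1-q)\int_0^1e^{-\theta g_\infty}$. Define
$$f_\theta(x)=\frac{1-q}{z(\theta)}e^{-\theta G(x)}\quad\text{(fixed }G\text{)},\qquad f_\theta(x)=\frac{1-q}{z(\theta)}\theta e^{-\theta}\log\frac1x\quad\text{(Fisher)}.$$

**Lemma C3.** *There are $y\in(0,1)$, $\delta>0$ and $0<\theta_-<\theta_+$ with the following properties.*

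*(i) $g(y+n^{-1/2})\ge g(y)+\delta/s_n$ for large $n$, and $g(x)>g(y)$ for $x>y$.*

*(ii) The continuous function $\chi(\theta)={\rm Cov}(f_\theta,\mathbf 1_{(0,y]})$ satisfies $\chi(\theta_-)>\chi(\theta_+)$.*

*Proof.* For the Fisher statistic take $y=1/2$. Property (i) is immediate. Property (ii) holds because $\chi$ is positive and, since $z\ge q$, tends to $0$ at infinity.

For fixed $G$ with at least three values, choose $y_1<y_2$ with $0<G(y_1)<G(y_2)$. Put $\delta=(G(y_2)-G(y_1))/2$. Let $y$ maximize the upper semicontinuous function $\delta x-G(x)$ on $[y_1,y_2]$. Then $y<y_2$, and $G(x)-G(y)\ge\delta(x-y)$ on $[y,y_2]$. This gives (i).

Let $x_0$ be the length of $\{G=0\}$. Left-continuity and $G(y)>0$ imply $x_0<y$. Set $\epsilon=\int_{x_0}^ye^{-\theta G}$. As $\theta\to\infty$ we have $\epsilon\to0$ and $\epsilon\ge(y-x_0)e^{-\theta G(y)}$. By (i) and dominated convergence, $\int_y^1e^{-\theta G}=o(\epsilon)$. Hence
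$$\chi(\theta)=(1-y)\frac{(1-q)(x_0+\epsilon)}{q+(1-q)(x_0+\epsilon)}+o(\epsilon).$$
Because $q>0$, the fraction has a strictly positive derivative in $\epsilon$ at $0$. Thus $\chi$ eventually lies strictly above its limit, which gives (ii). ∎

### C.3 The null agents

Fix $a>0$, and give the null agents batch size $m=\lfloor as_n\rfloor$. Let $T$ be the statistic of a least favourable null. Given $U$, it is a sum of $m$ iid terms with Laplace transform
$$Z_n(\theta)=qe^{-\theta g_1}+(1-q)\sum_jD_je^{-\theta g_j}.$$
For $\theta\in[\theta_-,\theta_+]$, define $z_n=\mathbb EZ_n$ and
$$r_\theta=-m\frac{z_n'(\theta)}{z_n(\theta)},\qquad b_\theta=\frac{z_n(\theta)^me^{\theta r_\theta}}{\sqrt m},\qquad L_\theta=\Big(\frac{Z_n(\theta)}{z_n(\theta)}\Big)^m,\qquad\sigma_\theta^2=a^2{\rm Var}(f_\theta).$$
As $n\to\infty$,
$$b_\theta=e^{-mI(\theta)+o(m)},\qquad I=\theta z'/z-\log z.\tag{C.1}$$
Here $I(0)=0$ and $I'=\theta(\log z)''>0$.

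We can write $m(Z_n/z_n-1)=\Xi_n(h_n)$ with $h_n\to af_\theta$ in $L^2$. In the Fisher case, this follows by subtracting the constant $e^{-\theta}$ from $e^{-\theta g_j}$ and dominating by a multiple of $\log(1/x)$. Since $L_\theta\le e^{\Xi_n(h_n)}$, Lemma C1 and Fatou's lemma give
$$L_\theta\Rightarrow e^{a\Xi(f_\theta)},\qquad\mathbb EL_\theta\to e^{\sigma_\theta^2/2}.\tag{C.2}$$
In particular, $L_\theta$ is uniformly integrable.

**Lemma C4.** *There are constants $c,C,C_0$, independent of $a$ and of $\theta\in[\theta_-,\theta_+]$, such that the following hold as $n\to\infty$.*

*(i) $\mathbb P(T\le r_\theta\mid U)\le Cb_\theta L_\theta$ outside an event of probability $o(b_\theta)$.*

*(ii) $\mathbb P(T\le r_\theta\mid U)\ge cb_\theta L_\theta$ with probability tending to one.*

*(iii) For large $n$, $T\le r_\theta$ implies that the p-value is at most $\tau_\theta:=C_0b_\theta e^{\sigma_\theta^2/2}$.*

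*Proof.* Choose $y'<1$ with $g_\infty(y')>0$. Given $U$, a term of $T$ equals $g_1$ with probability at least $q$. Outside an event of probability $e^{-cn}$, it is at least $g(y')$ with conditional probability at least $(1-q)(1-y')/2$. The terms lie in $[0,1]$, so their weighted variance is then bounded below.

Since $m=o(n)$, we have $e^{-cn}=o(b_\theta)$. The weighted mean of $T$ is $-mZ_n'/Z_n=r_\theta+O_P(m/\sqrt n)=r_\theta+o_P(\sqrt m)$. Lemma C2 now gives (i) and (ii). For exact p-values, (iii) follows from (i) and (C.2).

It remains to prove (iii) for the asymptotic p-values (2). Put
$$\bar g=\int g,\qquad\varphi=\int e^{-\theta g},\qquad\nu=\varphi^{-1}\int ge^{-\theta g},\qquad\tilde z=q+(1-q)\varphi,\qquad p=\frac{(1-q)\varphi}{\tilde z}.$$
For both Sum and Fisher, comparison of Riemann sums with integrals gives $z_n=\tilde z+O(1/n)$ and $r_\theta=mp\nu+O(m/n)$. At $T=r_\theta$, the argument of $F_k$ is $r_\theta+\delta_k$, where
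$$\delta_k=(k\bar g-r_\theta)\big(1-(1+k/n)^{-1/2}\big)=O(\log^2n).$$
We have $F_k(t)\le\varphi^ke^{\theta t}$. By Hoeffding's inequality for ${\rm Bin}(m,p)$, the terms of (2) with $|k-mp|>m^{2/3}$, including $q^m$, sum to at most
$$2\tilde z^me^{\theta r_\theta}\exp\big(O(\log^2n)-2m^{1/3}\big)=o(b_\theta).$$

Uniformly over the other $k$,
$$\theta\delta_k=\frac{m^2p^2}{2n}\,\theta(\bar g-\nu)+o(1)\to\frac{\sigma_\theta^2}2.$$
For Sum, the limit follows from $\theta(\bar g-\nu)=\frac\theta2\coth\frac\theta2-1={\rm Var}(e^{-\theta x})/\varphi^2$. For Fisher, it follows from ${\rm Var}(\log x)=1$ and $\bar g-\nu=\theta/\{\log(n+1)(\log(n+1)-\theta)\}$.

Let $S$ be a sum of $m$ iid terms, each equal to $0$ with probability $q$ and otherwise to $g$ of a uniform variable. We have shown that (2) is at most $\mathbb P(S\le r_\theta+\sigma_\theta^2/(2\theta)+1)+o(b_\theta)$. Under the weighted law, the terms of $S$ have variance bounded below and bounded third absolute moment. Lemma C2 gives (iii). ∎

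### C.4 The non-null agents

We build agents whose p-values act as switches controlled by the calibration sample.

**Lemma C5.** *Let $\tau=\tau_n\to0$ with $\log(1/\tau)=o(n)$. For large $n$ and any $w\in(0,1)$, there is a score law $Q$ on $\{0,w,1\}$ with the following property. As the batch size $m'\to\infty$, the agent's p-value converges almost surely. Its limit is at most $\tau/2$ if $\hat p(w)\le y$, and at least $5\tau$ if $\hat p(w)>y+n^{-1/2}$.*

*Proof.* For fixed $n$, if $T/m'\to x$, then the p-value tends to $\Psi(x)$ for a continuous CDF $\Psi$.

- For exact p-values, $\Psi$ is the CDF of $qg_1+(1-q)\sum_jD_jg_j$. It is log-concave, since linear images of the uniform law on a simplex are log-concave (Prékopa, 1973).
- For (2), the central limit theorem shows that $\Psi$ is the normal CDF with mean $(1-q)\bar g$ and variance $(1-q)^2{\rm Var}(g)/n$.

In both cases the mean $\mu_n$ of $\Psi$ tends to $\mu=(1-q)\int g_\infty\in(0,1)$. Also $\Psi(\mu_n+x/s_n)\to\Phi(x/\varsigma)$ for some $\varsigma>0$, and $\Psi(\mu-\epsilon)$ is exponentially small in $n$ for each $\epsilon>0$. For exact p-values, these last two facts follow from Lemma C1 and the Dvoretzky–Kiefer–Wolfowitz inequality, respectively.

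Choose $x_n$ with $\Psi(x_n)=\tau/2$. Then $x_n\to\mu$ and $s_n(x_n-\mu_n)\to-\infty$. By log-concavity, $\Psi(x+\delta/s_n)/\Psi(x)$ is nonincreasing in $x$. Therefore
$$\liminf_n\frac{\Psi(x_n+\delta/s_n)}{\Psi(x_n)}\ge\sup_x\frac{\Phi((x+\delta)/\varsigma)}{\Phi(x/\varsigma)}=\infty,$$
and the same holds with any positive multiple of $\delta$.

Put mass $\epsilon_0=\min\{\mu,1-\mu\}/2$ at $w$. For large $n$, the remaining mass can be split between $0$ and $1$ so that $\epsilon_0g(y)+Q\{0\}g_1+Q\{1\}=x_n$. Then
$$T/m'\to x_n+\epsilon_0\big(g(\hat p(w))-g(y)\big).$$
Lemma C3(i) finishes the proof. ∎

### C.5 Proof of Theorem 4.5(b) and its extensions

Let $Y=\Xi(\mathbf 1_{(0,y]})$. Let $\tilde{\mathbb P}_\theta$ be the Gaussian law weighted by $e^{\xi_\theta}$, where $\xi_\theta=a\Xi(f_\theta)-\sigma_\theta^2/2$. Under this law,
$$Y\sim\mathcal N\big(a\chi(\theta),\,y(1-y)\big),\qquad\xi_\theta\sim\mathcal N(\sigma_\theta^2/2,\,\sigma_\theta^2).\tag{C.3}$$
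By Lemma C1, for each fixed $t$ and jointly with (C.2),
$$\sqrt n\big(U_{\lfloor(n+1)(y+t/\sqrt n)\rfloor}-y\big)\Rightarrow Y+t.\tag{C.4}$$

**The configuration.** Assume that $\log(1/\alpha)\ge2$. Take $a=c_1\sqrt{\log(1/\alpha)}$, with $c_1$ small enough that $\sigma_\theta^2\le\frac14\log(1/\alpha)$ on $[\theta_-,\theta_+]$. Put
$$\Lambda=\big\lfloor a(\chi(\theta_-)-\chi(\theta_+))/3\big\rfloor,\qquad d_\ell=a\chi(\theta_+)+3\ell,\qquad w_\ell=y+(d_\ell-1)/\sqrt n.$$
By the intermediate value theorem, there are $\theta_1>\dots>\theta_\Lambda$ in $[\theta_-,\theta_+]$ with $a\chi(\theta_\ell)=d_\ell$. Write $\tau_\ell=\tau_{\theta_\ell}$. By (C.1), each $\tau_\ell$ meets the conditions of Lemma C5, and $\tau_{\ell+1}\ge3\tau_\ell$ for large $n$.

For each $\ell\le\Lambda$, include a group of $\lceil K\tau_\ell/\alpha\rceil$ agents with $\pi_k=1$, batch size $m'$, and the score law of Lemma C5 for $(\tau_\ell,w_\ell)$. All other agents are least favourable nulls. Let $m'\to\infty$, then $K\to\infty$, then $n\to\infty$. The fraction of nulls tends to one.

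**The FDP.** The events
$$\mathcal E_\ell=\{\hat p(w_\ell)\le y,\ \ \hat p(w_{\ell+1})>y+n^{-1/2}\},\qquad\ell\le\Lambda,$$
are disjoint. By (C.4), the indicator of $\mathcal E_\ell$ converges jointly with (C.2) to that of $\{|Y-d_\ell|\le1\}$.

On $\mathcal E_\ell$, group $\ell$ has p-values below $\tau_\ell$, and each group $\ell'>\ell$ has p-values above $4\tau_{\ell'}$. In particular, the BH threshold $\hat\tau=\alpha R/K$ is at least $\tau_\ell$. There are two cases.

- If $\hat\tau\le4\tau_\ell$, then $R\le4K\tau_\ell/\alpha$. By Lemma C4(iii), every null with $T\le r_{\theta_\ell}$ is rejected. The FDP is thus at least $\alpha/(4K\tau_\ell)$ times the number of such nulls.
- If $\hat\tau>4\tau_\ell$, then every group $\ell'$ with a rejected member has $\tau_{\ell'}<\hat\tau/4$. These groups contain at most $3R/8+\Lambda$ agents in total. Hence ${\rm FDP}\ge1/2$ for large $K$.

The law of large numbers, Lemma C4(ii) and (C.2) now give
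$$\mathcal F(\alpha)\ge\sum_{\ell\le\Lambda}\mathbb E\big[\min\{\tfrac12,c\alpha e^{\xi_{\theta_\ell}}\};\ |Y-d_\ell|\le1\big]\ge c\alpha\sum_{\ell\le\Lambda}\tilde{\mathbb P}_{\theta_\ell}\big(|Y-d_\ell|\le1,\ \xi_{\theta_\ell}\le\log(1/\alpha)\big).$$
By (C.3) and Chebyshev's inequality, each of the two conditions fails with probability at most $1/4$. Hence $\mathcal F(\alpha)\ge c\alpha\Lambda/2$. For small $\alpha$ this is at least a constant multiple of $\alpha\sqrt{\log(1/\alpha)}$.

**Failure of PRDS with two agents.** Now let $a$ be a large constant. Agent 1 is a least favourable null with batch size $m$. All $m$ scores of agent 2 equal $w=y+d/\sqrt n$, where $d=a(\chi(\theta_-)+\chi(\theta_+))/2$.

Each of the p-values considered is strictly increasing in $T$ on its attainable values. By Lemma C3(i), the event $\mathcal E=\{\hat p(w)\le y\}=\{T_2\le mg(y)\}$ is therefore a decreasing event in the p-values. By (C.4), its indicator converges to that of $\{Y>d\}$.

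Lemma C4(i)–(ii) and uniform integrability show that every limit point of $\mathbb P(\mathcal E\mid T_1\le r_\theta)$ lies between $c\,\tilde{\mathbb P}_\theta(Y>d)$ and $C\,\tilde{\mathbb P}_\theta(Y>d)$, with constants independent of $a$. By (C.3), $\tilde{\mathbb P}_{\theta_-}(Y>d)\to1$ and $\tilde{\mathbb P}_{\theta_+}(Y>d)\to0$ as $a\to\infty$. For large $a$, and then large $n$,
$$\mathbb P(\mathcal E\mid T_1\le r_{\theta_+})<\mathbb P(\mathcal E\mid T_1\le r_{\theta_-}).$$
Since $r_{\theta_+}<r_{\theta_-}$, the p-values are not PRDS. ∎
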